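# Limits of edge selection in sparse neural ordinary differential equation models

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Averaging; deep neural networks; hypothesis testing; ordinary differential equation; transitive closure.

*MSC 2020:* Primary 62G10; secondary 34C29, 68T07.

*Abstract:* In this article, we study what noisy trajectories reveal about the graph of an ordinary differential equation (ODE) that is Lipschitz with no known constant. Suppose every strongly connected component of a graph contains a self-loop. We show that the systems on that graph approximate exactly the systems on its transitive closure, uniformly over bounded times and in probability over the initial state. No hidden states or time-varying inputs are used. A graph approximates all Lipschitz systems in this sense if and only if it is strongly connected and has a self-loop, so $p+1$ edges suffice for $p$ variables. Hence, for $p\ge3$ and Gaussian errors, no test for the absence of an edge has power above its level, even with in-degree at most two and adaptive experiments. When the relevant velocities do not vanish, we also find the order of the cost of accuracy $\delta$. Rerouting one $C^3$ dependence through one self-regulating node takes a Lipschitz constant of order $1/\delta$. Rerouting a ReLU network through a graph with all self-loops takes a ridge penalty of order $\log(1/\delta)$.

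## 1. INTRODUCTION

Ordinary differential equations (ODEs) are a standard description of gene regulation and brain connectivity. The object of scientific interest is usually the graph that records which variable enters which equation. Liu, Li & Wang (2022) take each equation to be a Lipschitz function of a few variables, represent it by a deep neural network (DNN), and select the variables by matching the solution to the data. Their support recovery result concerns a fixed architecture under a restricted Hessian condition. Bellot, Branson & van der Schaar (2022) give consistency results for analytic networks with bounded parameters. We ask how far such guarantees can extend toward the Lipschitz class itself.

Several obstacles to ODE recovery are known. Angulo et al. (2017), Prasse & Van Mieghem (2022), and Casolo, Becker & Kilbertus (2025) studied the ambiguity that arises when trajectories explore too little of the state space. Cummins, Gedeon & Spendlove (2015) showed that one family of methods, state space reconstruction, recovers at best the transitive closure of the graph. Schötz & Siebel (2024) derived minimax lower bounds for estimating the vector field on a Hölder ball. One of their constructions modulates the speed periodically, in a way that equally spaced observations cannot see. In approximation theory, small families of vector fields become very expressive when they can be switched in time (Cuchiero, Larsson & Teichmann, 2020; Elamvazhuthi, 2025).

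In this article, we exhibit an obstacle that applies to every method and every design: sparsity is not preserved when the flows of autonomous systems converge. A variable can encode one of its parents in the fine structure of its own motion, and its children can read the code. This lets us determine the closure of the sparse model whenever each strongly connected component has a self-loop, and identify all graphs whose closure contains every Lipschitz system. The resulting impossibility theorem is an ODE counterpart of that of Shah & Peters (2020) for conditional independence, and we owe the idea of hiding one variable in the digits of another to their work. Here the code cannot be planted in the data. A scalar equation must create and maintain it from given initial states, under feedback, while keeping its prescribed mean velocity. Under nonvanishing velocities, we also prove bounds of matching order on the complexity this requires.

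We proceed as follows. Section 2 sets out the model. Section 3 describes the construction. Section 4 states the results, and Section 5 discusses them. The proofs are in the Appendix.

## 2. MODEL

We first describe the ODE system and the observations, and then the network class.

### 2.1. The ODE System

Let $G$ be a directed graph on $\{1,\ldots,p\}$ with parent sets $S_1,\ldots,S_p$, and write $j\to i$ if $j\in S_i$. A *loop* is an edge $i\to i$. The transitive closure $\bar G$ has an edge $j\to i$ whenever $G$ has a directed path of positive length from $j$ to $i$.

Let $\|\cdot\|$ be the maximum norm. Let $\mathcal F(G)$ consist of the Lipschitz fields $f:\mathbb R^p\to\mathbb R^p$ such that each $f_i$ depends only on $x_{S_i}$. Let $\mathcal F_\Lambda(G)$ be the subclass with Lipschitz constant at most $\Lambda$. We write $x^f(t;\xi)$ for the solution of

$$\frac{dx(t)}{dt}=f(x(t)),\qquad x(0)=\xi,\qquad 0\le t\le T. \tag{1}$$

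With $|S_i|\le s$, this is the model of Liu, Li & Wang (2022) under a constant stimulus. We observe

$$y_m=x^f(t_m;\xi_m)+e_m,\qquad m=1,\ldots,n, \tag{2}$$

where the $e_m$ are independent $\mathrm{Normal}(0,\sigma_0^2I_p)$ errors with known $\sigma_0>0$. A *design* chooses each $(\xi_m,t_m)\in\mathbb R^p\times[0,T]$, possibly at random and as a function of the earlier observations. Sampling a single trajectory is a special case.

### 2.2. Sparse DNN Architecture

Let $\mathcal N(G)\subset\mathcal F(G)$ consist of the fields with components

$$g_i(x)=A_{i,H}\circ\sigma\circ\cdots\circ\sigma\circ A_{i,1}(w_i\odot x),\qquad \operatorname{supp}(w_i)\subseteq S_i .$$

Here $w_i$ is the selection layer, $\odot$ is the entrywise product, the $A_{i,h}$ are affine maps, and $\sigma$ is the ReLU function. Depth and width are unrestricted. The ridge penalty $\operatorname{pen}(g)$ is the sum of squares of all the weights and biases of the networks representing $g$.

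## 3. CONSTRUCTION

We use two ways of replacing an edge $j\to i$ by a path $j\to k\to i$. The first needs a loop at $k$, and the second a loop at $i$. A simple example illustrates both.

**Example 1.** Consider $x_1'=0$, $x_2'=1$, $x_3'=x_1$, with $|x_1|\le1/2$. Compare it with

$$x_1'=0,\qquad x_2'=\frac1{1+x_1\cos(x_2/\epsilon)},\qquad x_3'=2\cos(x_2/\epsilon),$$

which has no edge $1\to3$. Integrating $dt/dx_2$ and $dx_3/dx_2$ gives, for all $t$,

$$|x_2(t)-x_2(0)-t|\le\epsilon,\qquad |x_3(t)-x_3(0)-x_1t|\le5\epsilon .$$

Next, consider $x_1'=0$, $x_2'=x_3'=x_1$. If the last equation is replaced by $x_3'=2\sin\{(x_2-x_3)/\epsilon\}$, then $x_2-x_3$ stays within $2\pi\epsilon$ of its initial value. The edge $1\to3$ has again disappeared, this time by the phase locking of Adler (1946).

We now give the general form of the first mechanism. A pair $(F,\rho)$ is *modulated at node $k$* if $F(x,\theta)\in\mathbb R^p$ and $\rho(x,\theta)\in\mathbb R$ are bounded, Lipschitz and 1-periodic in $\theta$, and

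$$\inf\rho>0,\qquad \int_0^1\rho(x,\theta)\,d\theta=1,\qquad \rho F_k\ \text{does not depend on }\theta .$$

Its oscillating and averaged fields are

$$F^\epsilon(x)=F(x,x_k/\epsilon),\qquad \bar F(x)=\int_0^1F(x,\theta)\rho(x,\theta)\,d\theta .$$

In particular, $\rho F_k=\bar F_k$.

Let $\langle\theta\rangle$ be the distance from $\theta$ to the integers, and let $[x]$ be $x$ with each entry clipped to $[0,1]$. For $0<\tau\le1/4$, define a periodic density by

$$1/\rho_0(\theta)=\kappa\max\{1,\ \tau^{-3}(\langle\theta\rangle-\tau)\}. \tag{3}$$

The normalizing constant satisfies $2\tau\le\kappa\le1$. Thus $\rho_0\le\tau/2$ where $\langle\theta\rangle\ge2\tau$, and $\int_0^1\langle\theta\rangle\rho_0(\theta)\,d\theta\le3\tau$.

Suppose that $f$ is $L$-Lipschitz, $f(x)=f([x])$, and $k\notin\{i,j\}$. Set

$$\rho(x,\theta)=\rho_0(\theta-[x_j]/2),\qquad F_k=f_k/\rho,\qquad F_i=f_i(x)\big|_{x_j=2\langle\theta\rangle}, \tag{4}$$

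and $F_l=f_l$ for all other $l$. Node $k$ lingers at the phase $[x_j]/2$, and node $i$ reads that phase in place of $x_j$. Since $|2\langle\theta\rangle-[x_j]|\le2\langle\theta-[x_j]/2\rangle$, we have

$$\sup_x\|\bar F(x)-f(x)\|\le6L\tau. \tag{5}$$

Two difficulties remain. Where $f_k=0$ the phase stops, possibly at a wrong value, and feedback from node $i$ could hold the system there. We show by a volume estimate that this is unlikely. Moreover, phase locking by itself only copies a velocity. We extend it to arbitrary dependence by switching rapidly among several locking ranges.

## 4. CONVERGENCE ANALYSIS AND LOWER BOUNDS

We first specify the sense of approximation.

**Definition 1 (Imitation).** For a Borel probability measure $\nu$ on $\mathbb R^p$, let

$$\Delta(f,g;\xi)=\sup_{0\le t\le T}\|x^f(t;\xi)-x^g(t;\xi)\|,\qquad d_\nu(f,g)=\int\min\{1,\Delta(f,g;\xi)\}\,d\nu(\xi).$$

The graph $G$ *imitates* a Lipschitz field $f$ if $\inf_{g\in\mathcal F(G)}d_\nu(f,g)=0$ for every $\nu$.

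We call $G$ *self-regulated* if each strongly connected component, including each single-node component, contains a loop. This holds, for instance, when every variable has a degradation term.

**Theorem 1.**

*(a) A self-regulated graph $G$ imitates $f$ if and only if $f\in\mathcal F(\bar G)$.*

*(b) An arbitrary graph imitates every Lipschitz field if and only if it is strongly connected and has at least one loop.*

Three remarks follow. First, a directed ring with one loop imitates every system. It has $p+1$ edges and maximal in-degree two, and for $p\ge2$ neither number can be reduced.

Second, ReLU networks approximate Lipschitz functions locally uniformly, so $\mathcal N(G)$ may replace $\mathcal F(G)$. For any finite dataset, the infimum of the least squares trajectory loss is therefore the same on all self-regulated graphs with a common transitive closure.

Third, the approximation also holds under a stimulus that is switched on once. We first approximate the "off" field under $\nu$. We then approximate the "on" field under the law of the approximating state at the switching time.

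The next theorem determines which graphs can be refuted by data.

**Theorem 2.** *Let $G$ be self-regulated, let $f$ be Lipschitz, and let $0<\alpha<1$.*

*(a) If $f\in\mathcal F(\bar G)$, then for every $n$ and every design, any test with level $\alpha$ on $\mathcal F(G)$ has power at most $\alpha$ at $f$.*

*(b) If $f\notin\mathcal F(\bar G)$, there are designs and tests with level $\alpha$ on $\mathcal F(G)$ whose power at $f$ tends to one as $n\to\infty$.*

*(c) Let $p\ge3$, and fix $i$ and $j$. Consider the null hypothesis that the field is Lipschitz, has in-degree at most two, and has no edge $j\to i$. For every $n$ and every design, any level $\alpha$ test has power at most $\alpha$ at every Lipschitz field.*

A minimum signal strength condition does not help, since the alternative in (c) may be linear with an arbitrarily large coefficient on the edge.

We next quantify the effect of restricting the null class. We normalize the state space to the unit cube. Let $K$ be a compact set of initial states whose $f$-trajectories stay in $(0,1)^p$ up to time $T$, and put $\Delta_K(f,g)=\sup_{\xi\in K}\Delta(f,g;\xi)$. We say that $f$ *violates $G$ on $K$* if $f_i(\xi)\ne f_i(\xi')$ for some $i$ and some $\xi,\xi'\in K$ that agree on $S_i$. The constants implied by $\asymp$ may depend on $f,G,K,T$ and $\sigma_0$.

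**Theorem 3.** *Suppose that $G$ contains $j\to k\to i$ and a loop at $k$, and let $G'$ be $G$ with $j\to i$ added. Suppose that $f\in\mathcal F(G')$ violates $G$ on $K$, that $f_i\in C^3(\mathbb R^p)$, and that $f_k$ has no zero in $[0,1]^p$. Then, as $\Lambda\to\infty$,*

$$\inf_{g\in\mathcal F_\Lambda(G)}\Delta_K(f,g)\asymp\Lambda^{-1}.$$

*Moreover, among designs with initial states in $K$, the least $n$ that permits level $1/3$ on $\mathcal F_\Lambda(G)$ and power $2/3$ at $f$ satisfies $n\asymp\Lambda^2$.*

Here the true system is fixed, and only the null class grows. In a deep network, a large Lipschitz constant is inexpensive, as the last theorem shows.

**Theorem 4.** *Suppose that every node of $G$ has a loop. Suppose that $f\in\mathcal N(\bar G)$ violates $G$ on $K$, and that no component of $f$ has a zero in $[0,1]^p$. Then, as $\delta\to0$,*

$$\inf\{\operatorname{pen}(g):g\in\mathcal N(G),\ \Delta_K(f,g)\le\delta\}\asymp\log(1/\delta).$$

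*The upper bound is attained with bounded width, bounded parameters and depth $O\{\log(1/\delta)\}$.*

Under these conditions, take $\delta=1/n$. A network of depth $O(\log n)$ on the wrong graph then generates $n$ observations from $K$ whose Kullback–Leibler divergence from the truth is $O(1/n)$.

## 5. DISCUSSION

We have shown that, for self-regulated graphs in the Lipschitz model, ancestry can be tested and direct regulation cannot. A guarantee against false edges that holds uniformly over a model must therefore rest on a further restriction, such as a known Lipschitz bound. This does not contradict results for a fixed architecture, nor does it exclude pointwise consistency.

Some questions remain open. We do not know whether the approximation in Theorem 1 can be made uniform over compact sets of initial states, as it is in Theorems 3 and 4. We have not determined the closure for general graphs that are not self-regulated. Finally, our rates require nonvanishing velocities, and the sharp power of $\Lambda$ is established only for one intermediate node.

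## REFERENCES

Adler, R. (1946). A study of locking phenomena in oscillators. *Proceedings of the IRE*, 34, 351–357.

Angulo, M. T., Moreno, J. A., Lippner, G., Barabási, A.-L., & Liu, Y.-Y. (2017). Fundamental limitations of network reconstruction from temporal data. *Journal of the Royal Society Interface*, 14, 20160966.

Bellot, A., Branson, K., & van der Schaar, M. (2022). Neural graphical modelling in continuous-time: Consistency guarantees and algorithms. *International Conference on Learning Representations*.

Casolo, C., Becker, S., & Kilbertus, N. (2025). *Identifiability challenges in sparse linear ordinary differential equations*, arXiv:2506.09816.

Cuchiero, C., Larsson, M., & Teichmann, J. (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM Journal on Mathematics of Data Science*, 2, 901–919.

Cummins, B., Gedeon, T., & Spendlove, K. (2015). On the efficacy of state space reconstruction methods in determining causality. *SIAM Journal on Applied Dynamical Systems*, 14, 335–381.

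DiPerna, R. J. & Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 98, 511–547.

Elamvazhuthi, K. (2025). *Quantitative flow approximation properties of narrow neural ODEs*, arXiv:2503.04068.

Liu, Y., Li, L., & Wang, X. (2022). A nonlinear sparse neural ordinary differential equation model for multiple functional processes. *The Canadian Journal of Statistics*, 50, 59–85.

Prasse, B. & Van Mieghem, P. (2022). Predicting network dynamics without requiring the knowledge of the interaction graph. *Proceedings of the National Academy of Sciences*, 119, e2205517119.

Sanders, J. A., Verhulst, F., & Murdock, J. (2007). *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, New York.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48, 1875–1897.

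Schötz, C. & Siebel, M. (2024). *Lower bounds for nonparametric estimation of ordinary differential equations*, arXiv:2407.14993.

Shah, R. D. & Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48, 1514–1538.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Conference on Learning Theory*, 1517–1539.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 103–114.

## APPENDIX A

A continuous path $x$ on $[0,T']$, with $T'\le T$, is a *$\beta$-solution* of $f$ if

$$\Big\|x(t)-x(0)-\int_0^tf(x(u))\,du\Big\|\le\beta\quad\text{for all }t\le T'.$$

If $f$ is $L$-Lipschitz, Gronwall's inequality then gives

$$\|x(t)-x^f(t;x(0))\|\le\beta e^{LT}. \tag{A1}$$

Let $\operatorname{cl}$ denote closure, among Lipschitz fields, under $d_\nu$ with $\nu$ standard normal. Convergence in this metric means that $\Delta\to0$ in Lebesgue measure on every cube. It implies convergence in $d_\nu$ for every absolutely continuous $\nu$, and it is unaffected by affine changes of the individual coordinates. It follows from locally uniform convergence of the fields, by (A1) applied until the path leaves a large cube.

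We can thus make two reductions without adding edges. By clipping to a large cube and rescaling, we may assume that a target satisfies $f(x)=f([x])$. By adding an arbitrarily small constant, we may assume that a given component has a Lebesgue-null zero set, because only countably many level sets have positive measure.

For $\eta>0$, put $\Gamma_\eta(z)=z/\max(z^2,\eta^2)$. This function is bounded by $\eta^{-1}$ and is $\eta^{-2}$-Lipschitz.

The argument has three parts.

1. Lemmas A1 and A2 show that oscillating fields converge to their averages.
2. Lemmas A3 and A4 replace an edge by a path of length two.
3. Lemma A5 limits the accuracy available at a given Lipschitz constant.

We first derive the theorems from these lemmas.

**Proof of Theorem 1.** (a) Starting from $G$, repeatedly add an edge $j\to i$ whenever $j\to k\to i$ is present and $k$ or $i$ has a loop. Let $G^*$ be the final graph. Lemmas A3 and A4 and the triangle inequality give $\mathcal F(G^*)\subseteq\operatorname{cl}\mathcal F(G)$.

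Let $l$ have a loop in $G^*$. By induction on path length, every ancestor of $l$ is a parent of $l$ in $G^*$. If $i$ is a child of $l$ in the same strongly connected component, then $i\to l\to i$, so $i$ has a loop too. Loops thus spread to every node of a self-regulated graph. Hence $G^*$ is transitive, and $G^*=\bar G$.

Now let $f\in\mathcal F(\bar G)$ be $L$-Lipschitz, and let $\nu$ be arbitrary. Draw $\zeta$ uniformly from $[-\tau,\tau]^p$, and let $\nu'$ be the convolution of $\nu$ with the law of $\zeta$. Since $\nu'$ is absolutely continuous, some $g\in\mathcal F(G)$ has $d_{\nu'}(f,g)\le\tau$. The field $g^\zeta=g(\cdot+\zeta)$ lies in $\mathcal F(G)$ and has solutions $x^g(t;\xi+\zeta)-\zeta$. Therefore

$$E\,d_\nu(f,g^\zeta)\le d_{\nu'}(f,g)+\tau(1+e^{LT})\le\tau(2+e^{LT}).$$

As $\tau$ is arbitrary, $G$ imitates $f$.

Conversely, let $G$ be any graph and $f\in\operatorname{cl}\mathcal F(G)$. Let $A$ consist of $i$ and its ancestors. For $g\in\mathcal F(G)$, the coordinates in $A$ form a closed system, so $x_i^g(t;\xi)$ depends only on $\xi_A$. Take a sequence of such $g$ with $\Delta(f,g;\xi)\to0$ almost everywhere. By Fubini's theorem and continuity, $x_i^f(t;\xi)$ depends only on $\xi_A$. Differentiating at $t=0$ shows the same for $f_i$. If $G$ is self-regulated, $A$ is the parent set of $i$ in $\bar G$.

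(b) Sufficiency follows from (a). For necessity, suppose that $G$ imitates the field $f_i(x)=-2x_i+p^{-1}\sum_jx_j$. Each $f_i$ depends on all coordinates, so $G$ is strongly connected by the preceding paragraph. The time-$T$ map of $f$ sends $[-1,1]^p$ into $[-e^{-T},e^{-T}]^p$. It therefore cannot be a limit in measure of volume-preserving maps. If $G$ had no loop, however, every member of $\mathcal F(G)$ would have zero divergence and preserve volume. ■

**Proof of Theorem 2.** (a) Let $P_f$ be the law of the data, and let $\nu$ be the average of the laws of $\xi_1,\ldots,\xi_n$ under $P_f$. Run the design under $f$ and $g$ with the same auxiliary randomness, coupling each observation maximally while the histories agree. Two normal laws with covariance $\sigma_0^2I_p$ and mean difference $v$ are within $\sqrt p\,\|v\|/\sigma_0$ in total variation. Summing over the time of first disagreement gives

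$$\mathrm{TV}(P_f,P_g)\le n\max(1,\sqrt p/\sigma_0)\,d_\nu(f,g).$$

By Theorem 1, the right side has infimum zero over $\mathcal F(G)$.

(b) There are $i$ and states $\xi,\xi'$ that agree on $i$ and its ancestors, with $f_i(\xi)\ne f_i(\xi')$. Then $x_i^f(t;\xi)\ne x_i^f(t;\xi')$ for some small $t$, whereas equality holds for every field in $\mathcal F(G)$. Repeat these two measurements and use the two-sample normal test.

(c) Since $p\ge3$, some directed ring through all the nodes, with one loop added, omits $j\to i$. Its transitive closure is complete, so (a) applies. ■

**Proof of Theorem 3.** The lower bound on $\Delta_K$ is Lemma A5. For the upper bound, note that $j\notin S_i$, so $k\notin\{i,j\}$. Choose a smooth $\chi$, supported in $(-1/4,3/4)$ and equal to one on $[0,1/2]$. Let $U(x,\theta)$ be the 1-periodic extension, from that interval of length one, of $\chi(\theta)f_i(\tilde x)$. Here $\tilde x_j=2\theta$, and $\tilde x_l=[x_l]$ for $l\ne j$. The function $\partial_\theta^2U$ is bounded and Lipschitz.

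Let $\rho_1$ be the periodic density equal to $\theta^2-\theta+7/6$ on $[0,1]$. Define

$$\rho=\rho_1(\theta-[x_j]/2),\qquad F_k=f_k([x])/\rho,\qquad F_i=\int_0^1U(x,u)\,du-\tfrac12\partial_\theta^2U,$$

and $F_l=f_l([x])$ otherwise. As a distribution on the circle, $\rho_1''$ is $2$ minus twice the point mass at zero. Integrating by parts twice gives

$$\bar F_i(x)=U(x,[x_j]/2)=f_i([x]).$$

Thus $\bar F(x)=f([x])$ exactly. Apply Lemma A1 with $\beta=0$ and a fixed $\eta\le\min_{[0,1]^p}|f_k|$. Together with (A1), it gives $\Delta_K(f,F^\epsilon)=O(\epsilon)$. The field $F^\epsilon\in\mathcal F(G)$ has Lipschitz constant $O(1/\epsilon)$, so we may take $\epsilon\asymp1/\Lambda$.

For this null field and any design in $K$, the chain rule bounds the Kullback–Leibler divergence by $O(n/\Lambda^2)$. By Pinsker's inequality, $n$ must be at least of order $\Lambda^2$.

Conversely, take $\xi,\xi',c$ and $t=c/\Lambda$ from Lemma A5, and split the observations equally between $(\xi,t)$ and $(\xi',t)$. Reject when both sample means are within $ct/2$ of their expectations under $f$. An error of either kind requires an average of the errors $e_m$ to exceed $ct/2$ in norm. This has probability at most $1/3$ once $n$ is a large multiple of $\Lambda^2$. ■

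**Proof of Theorem 4.** The Euclidean Lipschitz constant of a ReLU network is at most the product of the Frobenius norms of its weight matrices, the selection layer included. Since $u\le\exp\{u^2/(2e)\}$ for $u\ge0$, every $g\in\mathcal N(G)$ lies in $\mathcal F_\Lambda(G)$ with $\Lambda=\sqrt p\exp\{\operatorname{pen}(g)/(2e)\}$. Lemma A5 now gives the lower bound.

For the upper bound, call a family of networks $g$, indexed by $\delta\in(0,1/2]$, *admissible* if some constant $C\ge1$ has the following properties.

(i) The widths and absolute parameter values are at most $C$, and the depth is at most $C\log(1/\delta)$.

(ii) Every component satisfies $|g_l|\ge\delta^C$ on $[0,1]^p$.

(iii) Every $\delta^C$-solution of $g$ that stays in $[0,1]^p$ is a $\delta$-solution of $f$.

The constant family $f$ is admissible on $\bar G$. The graph $\bar G$ arises from $G$ by finitely many additions of an edge $j\to i$ alongside a path $j\to k\to i$. We undo these additions in reverse order, and show that admissibility survives each step.

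Let $g$ be admissible. With one more layer, we may assume $g(x)=g([x])$. By (i), its supremum norm and Lipschitz constant are $\delta^{-O(1)}$. Apply (4) to $g$ with $\tau=\delta^{C_1}$, where $C_1$ is large enough that (5) gives $T\sup\|\bar F-g\|\le\delta^C/2$.

Lemma A1 applies with $M=\delta^{-O(1)}$ and $\eta=\delta^C$, and its last term vanishes by (ii). Choose $\epsilon\in(\delta^{C_2}/2,\delta^{C_2}]$ to be a power of $1/2$. If $C_2$ is large, every $\epsilon^2$-solution of $F^\epsilon$ is a $\delta^C$-solution of $g$. We also take $C_2$ large enough that $(1+T)\epsilon\le1$ and $\epsilon^3\le\tau\delta^C$.

It remains to realize $F^\epsilon$ on the cube. Following Telgarsky (2016), we use

$$\langle u\rangle=\min(|u|,1-|u|)\quad(|u|\le1),\qquad \langle2u\rangle=\min(2\langle u\rangle,1-2\langle u\rangle).$$

These identities compute $\langle x_k/\epsilon\rangle$ and $\langle(x_k-\epsilon x_j/2)/\epsilon\rangle$ in $O\{\log(1/\delta)\}$ layers of bounded width and parameters. Multiplication by a constant of size $\delta^{-O(1)}$ has the same cost, and values are carried across layers by $u=\sigma(u)-\sigma(-u)$. Hence $F_i^\epsilon$ and the factor $1/\rho$ from (3) are computed exactly within the limits of (i).

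Only the product $g_k\cdot(1/\rho)$ must be approximated. For each $m\ge1$, a ReLU network of bounded width, bounded parameters and depth $O(m)$ approximates multiplication on $[0,1]^2$ within $2^{-m}$ (Yarotsky, 2017; Schmidt-Hieber, 2020). After affine rescaling, we obtain a network $\tilde g$ without the edge $j\to i$. It satisfies (i) and is within $\epsilon^3$ of $F^\epsilon$ on the cube.

On the cube, $|\tilde g_k|\ge2\tau\delta^C-\epsilon^3\ge\tau\delta^C$, and the other components keep their lower bounds. Also, an $\epsilon^3$-solution of $\tilde g$ in the cube is an $\epsilon^2$-solution of $F^\epsilon$. Thus $\tilde g$ is admissible with a larger constant.

We end with an admissible family in $\mathcal N(G)$. Let $L$ be the Lipschitz constant of $f$. By (iii) and (A1), the trajectories of this family from $K$ are within $\delta e^{LT}$ of those of $f$ until they reach the boundary of the cube. For small $\delta$ they never reach it. Rescaling $\delta$ completes the proof. ■

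The first lemma adapts the corrector argument of classical averaging (Sanders, Verhulst & Murdock, 2007) to a phase that may stop.

**Lemma A1.** *Let $(F,\rho)$ be modulated at $k$. Let $M\ge2$ bound $T$ and the supremum norms and Lipschitz constants of $F$ and $\rho$. For $\epsilon,\eta\in(0,1]$, every $\beta$-solution $x$ of $F^\epsilon$ is a $\beta'$-solution of $\bar F$, where*

$$\beta'=(M/\eta)^{c_0}(\epsilon+\beta/\epsilon)+2M\operatorname{Leb}\{t:|\bar F_k(x(t))|<\eta\}$$

*and $c_0$ is an absolute constant.*

**Proof of Lemma A1.** In this proof, $O(\cdot)$ hides fixed powers of $M/\eta$. Put $a=\bar F_k$ and

$$Q(x,\theta)=\Gamma_\eta(a(x))\int_0^\theta\{F(x,u)-\bar F(x)\}\rho(x,u)\,du .$$

The integral over a period vanishes. Hence $Q$ is periodic, its supremum norm and Lipschitz constant are $O(1)$, and $\partial_\theta Q$ is continuous.

Let $z(t)=x(0)+\int_0^tF^\epsilon(x(u))\,du$. Then $\|z-x\|\le\beta$, $\|z'\|\le M$, and $z'=F^\epsilon(z)+O(\beta/\epsilon)$. Using $\rho F_k=a$, we have for almost every $t$

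$$\frac d{dt}\,\epsilon Q(z,z_k/\epsilon)=\partial_\theta Q\cdot z_k'+O(\epsilon)=a\Gamma_\eta(a)\,(F^\epsilon-\bar F)+O(\epsilon+\beta/\epsilon),$$

with all functions evaluated along $z$. Since $1-a\Gamma_\eta(a)=(1-a^2/\eta^2)_+$, it follows that

$$z'-\bar F(z)=\frac d{dt}\,\epsilon Q(z,z_k/\epsilon)+\Big(1-\frac{a^2}{\eta^2}\Big)_+(F^\epsilon-\bar F)+O(\epsilon+\beta/\epsilon).$$

The factor $(1-a^2/\eta^2)_+$ changes by $O(\beta)$ when $z$ is replaced by $x$. It is then at most the indicator of $|a(x)|<\eta$. Integrate, use $\|F^\epsilon-\bar F\|\le2M$, and replace $z$ by $x$ at a further cost of $O(\beta)$. ■

The second lemma uses bounded compression of volume, in the spirit of DiPerna & Lions (1989).

**Lemma A2.** *If $(F,\rho)$ is modulated at $k$ and $\{\bar F_k=0\}$ is Lebesgue null, then $\bar F\in\operatorname{cl}\{F^\epsilon:0<\epsilon\le1\}$.*

**Proof of Lemma A2.** Put $\varrho(x)=\rho(x,x_k/\epsilon)$. We have $\varrho F_k^\epsilon=\bar F_k$. For $l\ne k$, the function $\varrho F_l^\epsilon$ is Lipschitz in $x_l$, uniformly in $\epsilon$. Therefore $|\operatorname{div}(\varrho F^\epsilon)|\le C\varrho$ almost everywhere, with $C$ independent of $\epsilon$.

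Let $J_t(\xi)$ be the Jacobian determinant of the flow of $F^\epsilon$. This flow is bi-Lipschitz, so it preserves null sets. For almost every $\xi$ and $t$, Liouville's formula gives

$$\frac d{dt}\log\{\varrho(x(t))J_t\}=\frac{\operatorname{div}(\varrho F^\epsilon)}{\varrho}(x(t))\ge-C .$$

As $\varrho$ is bounded above and away from zero, $J_t\ge c>0$ on $[0,T]$, uniformly in $\epsilon$.

Trajectories from a cube $K_0$ stay in a cube $K_1$ that does not depend on $\epsilon$. Let $Z_\eta=K_1\cap\{|\bar F_k|<\eta\}$. By a change of variables, the time spent in $Z_\eta$, integrated over $\xi\in K_0$, is at most $T\operatorname{Leb}(Z_\eta)/c$. Lemma A1 with $\beta=0$ and (A1) yield

$$\limsup_{\epsilon\to0}\int_{K_0}\Delta(\bar F,F^\epsilon;\xi)\,d\xi\le C'\operatorname{Leb}(Z_\eta),$$

where $C'$ does not depend on $\eta$. The right side tends to zero with $\eta$. ■

In the next two lemmas, $G$ contains $j\to k\to i$ but not $j\to i$, so that $k\notin\{i,j\}$. The graph $G'$ is $G$ with $j\to i$ added.

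**Lemma A3.** *If $k$ has a loop, then $\mathcal F(G')\subseteq\operatorname{cl}\mathcal F(G)$. The case $j=i$ is allowed.*

**Proof of Lemma A3.** Let $f\in\mathcal F(G')$. We may assume that $f(x)=f([x])$ and that $\{f_k=0\}$ is null. The pair (4) is modulated at $k$, with $\bar F_k=f_k$. Since $j,k\in S_k$ and $k\in S_i$, we have $F^\epsilon\in\mathcal F(G)$. Lemma A2 gives $\bar F\in\operatorname{cl}\mathcal F(G)$. Now let $\tau\to0$ in (5). ■

**Lemma A4.** *If $i$ has a loop, then $\mathcal F(G')\subseteq\operatorname{cl}\mathcal F(G)$.*

**Proof of Lemma A4.** Here $i,j,k$ are distinct. Let $f\in\mathcal F(G')$ with $f(x)=f([x])$. After interpolating in $x_{S_i}$ with a fine partition of unity, we may assume

$$f_i(x)=\sum_{r=1}^N\phi_r(x_j)\psi_r(x_{S_i}),\qquad \psi_r\ge0,\qquad\sum_{r=1}^N\psi_r=1,$$

where all the functions are bounded and Lipschitz. Call a bounded Lipschitz field $g$ *compatible* if $g_l$ depends only on $x_{S_l}$ for every $l\ne i$.

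We twice use the following form of the chattering principle of control theory. Suppose we are given finitely many bounded Lipschitz values $v_m(x)$ and Lipschitz probability weights $\pi_m(x)$. Form the periodic step function of $\theta$ that equals $v_m(x)$ on consecutive intervals of length $\pi_m(x)$. Its average over $[\theta,\theta+\tau]$ will be called the *switching function*. It is bounded and Lipschitz in $(x,\theta)$, and it involves only the coordinates that the $v_m$ and $\pi_m$ involve. It differs from the step function on a set of measure $O(\tau)$ per period.

*Step 1: Encoding $x_j$ in the velocity of $x_k$.* For a small $b_0>0$, let $\mathcal A$ be the class of compatible fields with

$$g_i=\sum_{r=1}^N\psi_r\,\Gamma_{b_0}(g_k-r).$$

We claim that $f\in\operatorname{cl}\mathcal A$. Define

$$P(v)=\big(v,\Gamma_{b_0}(v-1),\ldots,\Gamma_{b_0}(v-N)\big)\in\mathbb R^{N+1}.$$

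Let $v_0^\pm=\pm1/b_0$, and $v_r^\pm=r\pm b_0$ for $r\ge1$. With $\mathbf e_0,\ldots,\mathbf e_N$ the standard basis, $P(v_r^\pm)=\pm\mathbf e_r/b_0+O(1)$ as $b_0\to0$. We seek weights $\pi_r^\pm=1/(2N+2)\pm\lambda_r$ such that

$$\sum_{r,\pm}\pi_r^\pm P(v_r^\pm)=(f_k,\phi_1,\ldots,\phi_N). \tag{A2}$$

This is a linear system for $\lambda$, with constant matrix $(2/b_0)I+O(1)$ and bounded right side. For small $b_0$, its solution is $O(b_0)$ and is affine in the right side of (A2). Fix such a $b_0$. The weights are then positive Lipschitz functions of $x_{S_k}$, because $j\in S_k$.

Let $V$ be the switching function of these values and weights. Set

$$\rho=1,\qquad F_k=V,\qquad F_i=\sum_r\psi_r\Gamma_{b_0}(V-r),$$

and $F_l=f_l$ otherwise. This pair is modulated at node $j$, and $F(x,x_j/\epsilon)$ belongs to $\mathcal A$. We may assume that $\{f_j=0\}$ is null, so Lemma A2 gives $\bar F\in\operatorname{cl}\mathcal A$. By (A2), $\bar F\to f$ uniformly as $\tau\to0$. This proves the claim.

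*Step 2: Switching among locking ranges.* For $b\ge0$, define

$$\omega(z,b)=\begin{cases}z-b^2/z,&|z|>b,\\0,&|z|\le b.\end{cases}$$

This function is Lipschitz. Moreover, $v-\omega(v-\mu,b)$ equals $\mu+b^2\Gamma_b(v-\mu)$ if $b>0$, and equals $\mu$ if $b=0$. Put $\gamma=b_0^2/2$. Let $\mathcal B$ be the class of compatible fields with

$$\gamma g_i=g_k-\omega(g_k-\mu,b) \tag{A3}$$

for some bounded Lipschitz functions $\mu$ and $b\ge0$ of $x_{S_i}$. We claim that $\mathcal A\subseteq\operatorname{cl}\mathcal B$.

Let $g\in\mathcal A$. After adding a small constant to $g_k$ and recomputing $g_i$, we may assume that $\{g_k=0\}$ is null. Let $(\mu,b)(x,\theta)$ be the switching function with values $(r,b_0)$ of weight $\psi_r/2$, and value $(-\sum_rr\psi_r,0)$ of weight $1/2$. The weighted mean of the right side of (A3) over these values is

$$\frac12\sum_r\psi_r\{r+b_0^2\Gamma_{b_0}(g_k-r)\}-\frac12\sum_rr\psi_r=\gamma g_i .$$

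Define $F_i$ by (A3) with this switching function. Let $F_l=g_l$ for $l\ne i$, and $\rho=1$. The pair is modulated at $k$, and $F^\epsilon\in\mathcal B$ because $k\in S_i$. Lemma A2, followed by $\tau\to0$, proves the claim.

*Step 3: Phase locking.* We finally show that $\mathcal B\subseteq\operatorname{cl}\mathcal F(G)$. Consider the square wave equal to $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. Let $q:\mathbb R\to[-1,1]$ be Lipschitz and 1-periodic, and agree with this wave outside a set of measure $\tau\le1/4$ per period.

For constant $z$ and $b\ge0$, every solution of $y'=z-bq(y/\epsilon)$ satisfies

$$|y(t)-y(0)-t\omega(z,b)|\le\epsilon+4\tau t|\omega(z,b)|. \tag{A4}$$

Indeed, if $|z|\le b$, the equation has an equilibrium in every period, so $y$ moves by at most $\epsilon$. If $|z|>b$, define $\omega_q$ by $1/\omega_q=\int_0^1\{z-bq(\theta)\}^{-1}d\theta$. Each period is crossed in time $\epsilon/|\omega_q|$, so $|y(t)-y(0)-t\omega_q|\le\epsilon$. For the square wave, the same integral equals $1/\omega$. Both integrands have the sign of $z$ and modulus at most $1/(|z|-b)\le2/|\omega|$. Hence $|\omega/\omega_q-1|\le2\tau$, which gives (A4).

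Given $g\in\mathcal B$, define $h_l=g_l$ for $l\ne i$, and

$$\gamma h_i(x)=\mu(x)+b(x)\,q\{(x_k-\gamma x_i)/\epsilon\}.$$

Then $h\in\mathcal F(G)$, because $i,k\in S_i$. Along a solution of $h$, the quantity $y=x_k-\gamma x_i$ obeys

$$y'=z(t)-b(t)q(y/\epsilon),\qquad z=g_k-\mu .$$

The field $h$ is bounded uniformly in $\epsilon$ and $\tau$. Hence $z(t)$ and $b(t)$ are bounded and $C$-Lipschitz, uniformly in these parameters.

On an interval of length at most $\sqrt\epsilon$ starting at $t_0$, scalar comparison places $y$ between the solutions with constant coefficients $z(t_0)\pm2C\sqrt\epsilon$ and $b(t_0)$. Apply (A4) to these solutions, use the Lipschitz continuity of $\omega$, and sum over the intervals. This gives

$$y(t)-y(0)=\int_0^t\omega(z(u),b(u))\,du+O(\sqrt\epsilon+\tau).$$

Since $\gamma x_i=x_k-y$ and $x_k'=g_k$, Equation (A3) shows that every solution of $h$ is an $O(\sqrt\epsilon+\tau)$-solution of $g$. By (A1), $g\in\operatorname{cl}\mathcal F(G)$. The three steps together prove the lemma. ■

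**Lemma A5.** *Let $f$ be $L$-Lipschitz. Suppose that $\xi$ and $\xi'$ agree on $S_i$ and that $f_i(\xi)\ne f_i(\xi')$. There is $c\in(0,T]$ such that, for all $\Lambda\ge1$, all $g\in\mathcal F_\Lambda(G)$ and $t=c/\Lambda$,*

$$\max_{\zeta\in\{\xi,\xi'\}}\|x^g(t;\zeta)-x^f(t;\zeta)\|>ct .$$

**Proof of Lemma A5.** Take $c\le\min\{T,1/2,1/(L+1)\}$. Gronwall's inequality and $e^u-1-u\le u^2$ on $[0,1]$ give

$$\|x^g(t;\zeta)-\zeta-tg(\zeta)\|\le\Lambda t^2\|g(\zeta)\|,$$

and the same bound holds for $f$ with $L$ in place of $\Lambda$. If the conclusion fails, then at both points

$$\|f(\zeta)-g(\zeta)\|\le c+c\|g(\zeta)\|+Lc\|f(\zeta)\|.$$

Since $c\le1/2$, this implies

$$\|f(\zeta)-g(\zeta)\|\le2c\{1+(L+1)\|f(\zeta)\|\}.$$

For $c$ small enough in terms of $f$, $\xi$ and $\xi'$, this is incompatible with $g_i(\xi)=g_i(\xi')$ and $f_i(\xi)\ne f_i(\xi')$. ■
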